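\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\ui}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Ergodic theorems for externally adapted MCMC]{Ergodic theorems for externally adapted Markov chain Monte Carlo without mixing rates}
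\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Markov chain Monte Carlo (MCMC) sampler with a fixed ergodic transition is strongly consistent for every integrable function, by Birkhoff's theorem. When the transition changes during the simulation, the known strong laws require quantitative mixing, even if the changes are decided independently of the chain. We show that such external adaptation needs no mixing rate and need not slow down. We assume only that the transitions are ergodic and comparable with each other. For positive reversible transitions, comparability means that their asymptotic variances agree up to a constant factor. The strong law then holds for every integrable function along every sequence of transitions, and the order of the Monte Carlo error does not depend on the sequence. We also extend the Kipnis--Varadhan central limit theorem to arbitrary sequences. The results cover Gibbs samplers with non-periodic scan orders on general spaces and random-walk Metropolis samplers with arbitrary target densities. Comparability cannot be dropped: occasional exact draws from the target can destroy the strong law.
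\end{abstract}

\maketitle

\section{Introduction}

The adaptive Metropolis (AM) algorithm \cite{hst} and its successors change the transition of a Markov chain Monte Carlo (MCMC) sampler while the simulation runs. This has a price in theory. With a fixed ergodic transition, Birkhoff's theorem gives a strong law of large numbers for every integrable function; see \cite{tierney}. If the transition is reversible, a central limit theorem holds whenever the asymptotic variance is finite \cite{kv}. Neither result asks how fast the chain mixes, which is seldom known in practice. Both rest on stationarity, which is lost when the transition changes.

Adaptive MCMC theory compensates with two kinds of assumptions: the adaptation slows down, and the mixing of the transitions is controlled. Containment gives a weak law for bounded functions \cite{rr}, while strong laws and central limit theorems use uniform, geometric or polynomial ergodicity \cite{am,af,clr,fmp,fmpv}. Laitinen and Vihola \cite{lv} unify the assumptions of the first kind as \emph{waning adaptation}. In \cite[Section 7]{lv} they consider \emph{external} adaptation, where the transitions are chosen independently of the chain. They note that waning is then unnecessary for the weak law under a uniform Dobrushin condition. They also give two uniformly ergodic transitions on three states whose alternation violates the law of large numbers. Good mixing of each transition is therefore not sufficient, and one may ask what the right condition is.

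An externally adapted sampler is an inhomogeneous Markov chain. Limit theorems for such chains are based on contraction coefficients \cite{dobrushin,sv}, maximal correlations \cite{peligrad}, uniform minorisation \cite{ds} or, most recently, drift and minorisation conditions \cite{lau-yano}. These works do not need a common invariant distribution, but they all need quantitative mixing. As far as we know, it has been avoided only when the problem reduces to a homogeneous one, for instance when the transitions are used periodically \cite{li-qin}.

We show that mixing rates can be replaced by a relation \emph{between} the transitions. After fixing the setting (Section \ref{sec:framework}), we introduce \emph{simultaneous comparability}, and prove that it makes every additive functional equally large, up to a constant, along all sequences of transitions (Section \ref{sec:comparability}). This leads to our main result, Theorem \ref{thm:slln}: the conclusion of Birkhoff's theorem holds for all integrable functions along every sequence of comparable ergodic transitions (Section \ref{sec:slln}). We then give verifiable conditions in terms of Dirichlet forms (Section \ref{sec:ellipticity}) and prove a central limit theorem under the Kipnis--Varadhan condition (Section \ref{sec:clt}).

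The results give a general state space version of the Geman--Geman ergodic theorem for Gibbs samplers \cite{geman}, and a parallel version of the AM algorithm that is valid for every target density with finite variance (Section \ref{sec:samplers}). We show that the strong law fails under several natural weakenings of our condition (Section \ref{sec:counter}) and end with a discussion (Section \ref{sec:discussion}). Adaptation of a chain to its own past is not covered.

\section{Generic external adaptation and additive functionals}
\label{sec:framework}

Let $\pi$ be a probability measure on a space $\X$ with a countably generated $\sigma$-algebra. Let $\{P_s\}_{s\in\Sp}$ be $\pi$-invariant Markov transitions such that $(s,x)\mapsto P_s(x,A)$ is measurable for every measurable $A$. We consider processes $(S_k,X_k)_{k\ge0}$ of the following type.

\begin{assumption}[External adaptation]
\label{a:external}
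Conditionally on the whole sequence $(S_k)_{k\ge 0}$, the process $(X_k)_{k\ge0}$ is a Markov chain with $X_{k+1}\sim P_{S_k}(X_k,\cdot)$.
\end{assumption}

Nothing is assumed about $(S_k)$, which may come from other chains, an optimiser or a deterministic rule. We condition on it throughout and work with a fixed \emph{schedule} $\bs=(s_k)_{k\ge0}$. In particular, the family of transitions and the constants in our assumptions may depend on the realised schedule.

We write $T_k=P_{s_{k-1}}$ for the transition from $X_{k-1}$ to $X_k$, and $\P_\bs$ and $\E_\bs$ for the law and expectation when $X_0\sim\pi$. Under $\P_\bs$ each $X_k$ has law $\pi$, but the process is generally not stationary. Our aim is the almost sure convergence
\begin{equation}
\frac1n\sum_{k=1}^n\varphi(X_k)\xrightarrow{n\to\infty}\pi(\varphi).
\label{eq:lln}
\end{equation}

Other initial distributions are handled by the following condition.

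\begin{assumption}[Admissible start]
\label{a:start}
The mass of the $\pi$-singular part of the law of $X_k$ tends to zero as $k\to\infty$.
\end{assumption}

This holds if the law of $X_0$ has a density with respect to $\pi$. For the Metropolis samplers of Section \ref{sec:samplers} it holds from every starting point.

\begin{remark}
\label{rem:start}
Under Assumption \ref{a:start}, for each $\epsilon>0$ there is an $m$ such that the law of $X_m$ is within total variation distance $\epsilon$ of a law with a bounded $\pi$-density. The same bound then holds for the corresponding laws of $(X_{m+k})_{k\ge0}$.
\end{remark}

An \emph{additive functional} is a random variable of the form
\begin{equation}
F=\sum_{k=0}^n f_k(X_k),
\label{eq:additive}
\end{equation}
where $n<\infty$ and $f_k:\X\to\R$ are measurable, not necessarily integrable. Additive functionals form a vector space.

We write $\bar f=f-\pi(f)$, $\ip fg=\pi(fg)$ and $\|f\|^2=\pi(|f|^2)$. Functions are real unless stated otherwise. A $\pi$-invariant transition $P$ and its adjoint $P^*$ are contractions on $L^2(\pi)$, so the \emph{dissipation}
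$$
\cD(P,f)=\|f\|^2-\|Pf\|^2
$$
is non-negative, and so is $\cD(P^*,f)$. We call $P$ \emph{ergodic} if only constants satisfy $Pf=f$ in $L^2(\pi)$. This is equivalent to ergodicity of the stationary chain, and follows from irreducibility. We call $P$ \emph{positive reversible} if $P=P^*$ and $\ip f{Pf}\ge0$ for all $f$.

\section{Simultaneous comparability}
\label{sec:comparability}

Our main condition bounds the difference of two transitions by their dissipations.

\begin{assumption}[Simultaneous comparability]
\label{a:comparable}
There is a constant $K<\infty$ such that for all $s,s'\in\Sp$ and $f,g\in L^2(\pi)$,
$$
|\ip f{(P_s-P_{s'})g}|\le K\,\cD(P_s^*,f)^{1/2}\,\cD(P_{s'},g)^{1/2}.
$$
\end{assumption}

A single transition satisfies Assumption \ref{a:comparable} with $K=0$, so the condition says nothing about mixing. In operator theory, this type of relation between two contractions is known as Shmul'yan equivalence \cite{kss}.

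\begin{theorem}
\label{thm:comparison}
Suppose that Assumption \ref{a:comparable} holds, and let $\kappa=2+4K^2$. Let $\bs$ and $\bs'$ be any two schedules, and let $F,F_1,F_2,\ldots$ be additive functionals.
\begin{enumerate}[(i)]
\item For $0<p\le2$, we have $\E_\bs|F|^p\le\kappa\,\E_{\bs'}|F|^p$.
\item If $(F_j)$ tends to zero in probability, or is bounded in probability, under $\P_{\bs'}$, then the same is true under $\P_\bs$.
\item We have $\P_\bs\big(\sum_jF_j^2=\infty\big)\le\kappa\,\P_{\bs'}\big(\sum_jF_j^2=\infty\big)$.
\end{enumerate}
\end{theorem}

Taking $F_n=b_n^{-1}\sum_{k=1}^n\bar\varphi(X_k)$ in (ii) shows that the order of the Monte Carlo error is the same for all schedules, however slow the convergence is. The closest earlier results known to us are the comparison of asymptotic variances of homogeneous reversible chains \cite{cps,peskun} and the equivalence of parabolic capacities \cite{pierre}, which is an analogue of (iii) for hitting events.

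The proof rests on the following lemma. It says that the characteristic functions of $F$ under two schedules stay within a bounded hyperbolic distance of each other in the unit disc.

\begin{lemma}
\label{lem:hyperbolic}
Under Assumption \ref{a:comparable}, the numbers $z=\E_\bs[e^{\ui F}]$ and $z'=\E_{\bs'}[e^{\ui F}]$ satisfy
$$
|z-z'|\le K\sqrt{(1-|z|^2)(1-|z'|^2)}
$$
for every additive functional $F$.
\end{lemma}

\begin{proof}
We first extend Assumption \ref{a:comparable} to complex $f$ and $g$, keeping $\ip\cdot\cdot$ bilinear. Let $D=P_s-P_{s'}$. Multiplying $g$ by a constant of modulus one, we may suppose that $\ip f{Dg}\ge0$. Writing $f=f'+\ui f''$ and $g=g'+\ui g''$, we get $\ip f{Dg}=\ip{f'}{Dg'}-\ip{f''}{Dg''}$. The dissipation of a complex function is the sum of those of its real and imaginary parts, so the Cauchy--Schwarz inequality gives the claim with the same $K$.

Let $F$ be as in \eqref{eq:additive}, where we may take $n\ge1$. Put $e_k=e^{\ui f_k}$ and $T_k'=P_{s'_{k-1}}$. We run the first schedule forwards and the second backwards:
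$$
u_1=e_0,\quad u_{k+1}=e_k\,T_k^*u_k,
\qquad
v_n=e_n,\quad v_{k-1}=e_{k-1}\,T_k'v_k,
\qquad 1\le k\le n.
$$
By the Markov property,
$$
z=\pi(u_{n+1})=\ip{u_n}{T_nv_n},\qquad z'=\pi(v_0)=\ip{u_1}{T_1'v_1}.
$$
For $k<n$ we have $\ip{u_k}{T_kv_k}=\ip{u_{k+1}}{T'_{k+1}v_{k+1}}$, and therefore
$$
z-z'=\sum_{k=1}^n\ip{u_k}{(T_k-T_k')v_k}.
$$
Multiplication by $e_k$ preserves the norm, so the dissipations telescope:
\begin{align*}
\sum_{k=1}^n\cD(T_k^*,u_k)&=1-\|u_{n+1}\|^2\le1-|z|^2,\\
\sum_{k=1}^n\cD(T_k',v_k)&=1-\|v_0\|^2\le1-|z'|^2.
\end{align*}
Apply Assumption \ref{a:comparable} to each term of $z-z'$, and then the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
Let $x=1-\operatorname{Re}z$ and $y=1-\operatorname{Re}z'$. Since $1-|z|^2\le2x$ and $1-|z'|^2\le 2y$, Lemma \ref{lem:hyperbolic} gives $x\le y+2K\sqrt{xy}\le y+x/2+2K^2y$. That is,
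\begin{equation}
\E_\bs[1-\cos F]\le\kappa\,\E_{\bs'}[1-\cos F]
\label{eq:cos}
\end{equation}
for every additive functional $F$.

For $p<2$, part (i) follows by applying \eqref{eq:cos} to $tF$ and integrating, because $|a|^p$ is a constant multiple of $\int_0^\infty(1-\cos ta)t^{-1-p}\,\ud t$. For $p=2$, note that $2t^{-2}(1-\cos ta)$ is at most $a^2$ and tends to $a^2$ as $t\to0$, and use Fatou's lemma.

Next, apply \eqref{eq:cos} to $\sqrt{2t}\sum_{j\le J}\zeta_jF_j$ with fixed $\zeta\in\R^J$, and integrate over $\zeta$ with respect to the standard Gaussian law. This gives
\begin{equation}
\E_\bs\Big[1-e^{-t\sum_{j\le J}F_j^2}\Big]\le\kappa\,\E_{\bs'}\Big[1-e^{-t\sum_{j\le J}F_j^2}\Big],\qquad t>0.
\label{eq:laplace}
\end{equation}
Letting $J\to\infty$ and then $t\downarrow0$ proves (iii). Part (ii) follows from \eqref{eq:laplace} applied to one $F_j$ at a time. Indeed, convergence to zero in probability is equivalent to $\E[1-e^{-F_j^2}]\to0$, and boundedness in probability to $\sup_j\E[1-e^{-tF_j^2}]\to0$ as $t\downarrow0$.
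\end{proof}

\section{Strong law of large numbers}
\label{sec:slln}

We can now state our main result.

\begin{theorem}
\label{thm:slln}
Suppose that Assumption \ref{a:comparable} holds and that $P_s$ is ergodic for some $s\in\Sp$. Then, for every schedule and every $\varphi\in L^1(\pi)$, the convergence \eqref{eq:lln} holds almost surely from $\pi$-almost every starting point, and from every initial distribution satisfying Assumption \ref{a:start}.
\end{theorem}

Let $Q$ be an ergodic member of the family, and write $\P_Q$ and $\E_Q$ for the corresponding constant schedule. Birkhoff's theorem gives \eqref{eq:lln} under $\P_Q$. Theorem \ref{thm:comparison}(iii) transfers only square summability, however, and the errors need not be square summable, even along geometrically growing times. The next lemma shows that, up to a square summable term, the error is a function of the \emph{current state} alone.

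Fix $\rho>1$, let $n_0=1$ and $n_{j+1}=\lceil\rho n_j\rceil$, and define $Y_j=n_j^{-1}\sum_{k=1}^{n_j}\varphi(X_k)$.

\begin{lemma}
\label{lem:median}
For every $\varphi\in L^1(\pi)$ there are measurable functions $b_j:\X\to\R$ such that
$$
\sum_{j}\big(Y_j-b_j(X_{n_j})\big)^2<\infty\qquad\P_Q\text{-a.s.}
$$
\end{lemma}

\begin{proof}
Let $B_j$ be the average of $\varphi(X_k)$ over $n_j<k\le n_{j+1}$. Then
$$
Y_{j+1}-Y_j=\Big(1-\frac{n_j}{n_{j+1}}\Big)(B_j-Y_j),
$$
and the first factor on the right is at least $1-1/\rho$. The sequence $(\varphi(X_k))$ is stationary and integrable under $\P_Q$. The square function theorem of Jones, Ostrovskii and Rosenblatt (Theorem \ref{thm:jor} in Appendix \ref{app:results}) therefore gives $\sum_j(B_j-Y_j)^2<\infty$ a.s. With $\F_k=\sigma(X_0,\ldots,X_k)$, Lemma \ref{lem:bc} in Appendix \ref{app:results} yields
\begin{equation}
\sum_j\E_Q\big[1\wedge(B_j-Y_j)^2\bigm|\F_{n_j}\big]<\infty\qquad\text{a.s.}
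\label{eq:conditional}
\end{equation}

By the Markov property, the conditional law of $B_j$ given $\F_{n_j}$ is $\nu_j(X_{n_j},\cdot)$ for a probability kernel $\nu_j$ from $\X$ to $\R$. Define the measurable median
$$
b_j(x)=\inf\{t\in\mathbb Q:\nu_j(x,(-\infty,t])\ge1/2\}.
$$
For every $a\in\R$, the set $\{t:|t-a|\ge|b_j(x)-a|\}$ contains a closed half-line with endpoint $b_j(x)$, so its $\nu_j(x,\cdot)$-measure is at least $1/2$. Since $Y_j$ is $\F_{n_j}$-measurable, the $j$th term of \eqref{eq:conditional} is at least $\frac12\big[1\wedge(Y_j-b_j(X_{n_j}))^2\big]$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slln}]
We may suppose that $\varphi\ge0$. Birkhoff's theorem and Lemma \ref{lem:median} imply that $b_j(X_{n_j})\to\pi(\varphi)$ a.s.\ under $\P_Q$. Hence, for each $\epsilon>0$, the two sequences
$$
Y_j-b_j(X_{n_j})\qquad\text{and}\qquad\mathbf 1\big(|b_j(X_{n_j})-\pi(\varphi)|>\epsilon\big)
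$$
are $\P_Q$-a.s.\ square summable. Their terms are additive functionals. By Theorem \ref{thm:comparison}(iii), both sequences are also $\P_\bs$-a.s.\ square summable. Since $\epsilon$ is arbitrary, $Y_j\to\pi(\varphi)$ a.s.\ under $\P_\bs$.

We fill the gaps as in \cite{etemadi}. For $n_j\le n\le n_{j+1}$,
$$
\frac{n_j}{n_{j+1}}Y_j\le\frac1n\sum_{k=1}^n\varphi(X_k)\le\frac{n_{j+1}}{n_j}Y_{j+1},
$$
and $n_{j+1}/n_j\to\rho$. Letting $\rho\downarrow1$ along a sequence proves \eqref{eq:lln} $\P_\bs$-a.s., and hence from $\pi$-almost every starting point. This also applies to every shifted schedule $(s_{m+k})_{k\ge0}$. Under Assumption \ref{a:start}, Remark \ref{rem:start} then shows that \eqref{eq:lln} has probability at least $1-\epsilon$ for every $\epsilon>0$.
\end{proof}

\section{Simultaneous ellipticity}
\label{sec:ellipticity}

We next give conditions that imply Assumption \ref{a:comparable}. For a positive reversible transition $Q$, write $L=I-Q$ and $\cE(f)=\ip f{Lf}$. The spectrum of $L$ lies in $[0,1]$, and we denote its spectral projection onto $[0,\delta]$ by $E_\delta$. We use the dual norm given by the equivalent expressions
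$$
\|f\|_{-1}^2=\sup_{\cE(g)\le1}\ip fg^2=\int_{[0,1]}\frac{\ud\ip f{E_tf}}t=\sum_{m=0}^\infty\ip f{Q^mf}\in[0,\infty].
$$
The asymptotic variance satisfies
\begin{equation}
\var(Q,f):=\lim_{n\to\infty}\frac1n\E_Q\Big[\Big(\sum_{k=1}^n\bar f(X_k)\Big)^2\Big]=2\|\bar f\|_{-1}^2-\|\bar f\|^2,
\label{eq:asvar}
\end{equation}
and so it lies between $\|\bar f\|_{-1}^2$ and $2\|\bar f\|_{-1}^2$.

\begin{assumption}[Simultaneous ellipticity]
\label{a:elliptic}
There are a positive reversible transition $Q$ and constants $0<c\le1\le C<\infty$ such that for all $s\in\Sp$ and $f,g\in L^2(\pi)$:
\begin{enumerate}[(i)]
\item $\cD(P_s,f)\ge c\,\cE(f)$ and $\cD(P_s^*,f)\ge c\,\cE(f)$;
\item $|\ip f{(I-P_s)g}|\le C\,\cE(f)^{1/2}\cE(g)^{1/2}$.
\end{enumerate}
\end{assumption}

Part (ii) is a uniform sector condition; see \cite{klo}. The transition $Q$ satisfies both parts itself, because $I-Q^2\ge I-Q$. We therefore always add $Q$ to the family.

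\begin{lemma}
\label{lem:elliptic}
Assumption \ref{a:elliptic} implies Assumption \ref{a:comparable} with $K=2C/c$.
\end{lemma}

\begin{proof}
Write $P_s-P_{s'}=(I-P_{s'})-(I-P_s)$, and apply (ii) and then (i).
\end{proof}

For positive reversible transitions the two assumptions coincide, and they are necessary for the conclusion of Theorem \ref{thm:comparison}.

\begin{proposition}
\label{prop:reversible}
Suppose that every $P_s$ is positive reversible, with Dirichlet form $\cE_s(f)=\ip f{(I-P_s)f}$. The following are equivalent.
\begin{enumerate}[(a)]
\item For some $C_1<\infty$, we have $\cE_s(f)\le C_1\cE_{s'}(f)$ for all $s,s'$ and $f$.
\item Assumption \ref{a:elliptic} holds with $Q$ equal to any member of the family.
\item Assumption \ref{a:comparable} holds.
\item For some $C_2<\infty$, we have $\var(P_s,f)\le C_2\var(P_{s'},f)$ for all $s,s'$ and $f$.
\end{enumerate}
\end{proposition}

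\begin{proof}
Part (a) implies (b) by $\cD(P_s,f)\ge\cE_s(f)$ and the Cauchy--Schwarz inequality for $\cE_s$. Lemma \ref{lem:elliptic} shows that (b) implies (c). Theorem \ref{thm:comparison}(i) with constant schedules shows that (c) implies (d).

Assume (d), and let $f=(I-P_s)g$. Then $\var(P_s,f)\le2\cE_s(g)$ by \eqref{eq:asvar}, and so
$$
\cE_s(g)^2=\ip fg^2\le\var(P_{s'},f)\,\cE_{s'}(g)\le2C_2\,\cE_s(g)\,\cE_{s'}(g).
$$
This gives (a).
\end{proof}

\begin{remark}
Let $\Pi(x,\cdot)=\pi$. The Dobrushin condition of \cite[Section 7]{lv}, with coefficient $\beta<1$, implies $\|P_s\bar f\|\le\sqrt\beta\|\bar f\|$ \cite[Lemma 4.1]{sv}. Assumption \ref{a:elliptic} then holds with $Q=\Pi$, $c=1-\beta$ and $C=2$. That setting is thus a special case, in which the transitions are comparable with independent sampling.
\end{remark}

\begin{remark}
Assumption \ref{a:comparable} also covers transitions that are far from reversible. If it holds for $\{P_s\}$, then it holds for $\{P_sR\}$ with any fixed $\pi$-invariant $R$, because $\cD(P_s^*,f)\le\cD(R^*P_s^*,f)$ and $\cD(P_{s'},Rg)\le\cD(P_{s'}R,g)$. For example, $P_s$ may resample a momentum variable with probability $s\in[a,1]$, where $a>0$, and $R$ may be a fixed Hamiltonian or lifted move.
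\end{remark}

\section{Central limit theorem}
\label{sec:clt}

In this section Assumption \ref{a:elliptic} is in force, and $\kappa$ is the constant of Theorem \ref{thm:comparison}. We also need the reference transition to mix, but at no particular rate.

\begin{assumption}
\label{a:mixing}
As $m\to\infty$, we have $\alpha(m):=\sup_{\|f\|_\infty\le1}\|Q^m\bar f\|\to0$.
\end{assumption}

This holds whenever $Q$ is irreducible and aperiodic, because $Q^m(x,\cdot)\to\pi$ in total variation for $\pi$-almost every $x$ \cite[Theorem 1]{tierney}.

\begin{theorem}
\label{thm:clt}
Suppose that Assumptions \ref{a:start}, \ref{a:elliptic} and \ref{a:mixing} hold, and that $\varphi\in L^2(\pi)$ satisfies $0<\var(Q,\varphi)<\infty$. For an arbitrary schedule $\bs$, let $Z_n=\sum_{k=1}^n\bar\varphi(X_k)$ and $\sigma_n^2=\E_\bs[Z_n^2]$.
\begin{enumerate}[(i)]
\item We have $\kappa^{-1}\|\bar\varphi\|^2\le\sigma_n^2/n\le\kappa\,\var(Q,\varphi)$, and $Z_n/\sigma_n\to N(0,1)$ in distribution.
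\item Suppose also that, for some $s_\infty\in\Sp$, we have $\|P_{s_k}f-P_{s_\infty}f\|\to0$ for every bounded $f$. Then the asymptotic variance $\var(P_{s_\infty},\varphi)$ exists, and $\sigma_n^2/n$ converges to it.
\end{enumerate}
\end{theorem}

No speed of convergence is required in (ii). The Poisson equations used in \cite{am,lv} need not have solutions in $L^2(\pi)$ here, so we construct bounded approximate solutions of a time-dependent equation. We use resolvents and their convex combinations, as in the homogeneous theory \cite{kv,klo}. The next lemma makes the construction uniform over schedules.

\begin{lemma}
\label{lem:low}
Under Assumptions \ref{a:elliptic} and \ref{a:mixing},
$$
\eta(\delta):=\sup_{s\in\Sp}\ \sup_{\|g\|_\infty\le1}\|E_\delta(I-P_s)g\|_{-1}\to0\qquad\text{as }\delta\downarrow0.
$$
\end{lemma}

\begin{proof}
By duality, it suffices to bound $\ip e{(I-P_s)g}$ for $e$ in the range of $E_\delta$ with $\cE(e)\le1$. Such a function satisfies $\|Le\|\le\sqrt\delta$. Adding a constant to $e$ changes none of these quantities, so we may suppose that $0$ is a median of $e$ under $\pi$.

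Let $f=(-1)\vee(e\wedge1)$. Since $(f(x)-f(y))^2\le(f(x)-f(y))(e(x)-e(y))$, we have $\cE(f)\le\ip f{Le}\le\sqrt\delta$. For every $m\ge1$,
$$
\|\bar f\|^2=\ip f{(I-Q^m)f}+\ip f{Q^m\bar f}\le m\cE(f)+\alpha(m),
$$
which is a weak Poincar\'e inequality in the sense of \cite{rw}. Thus $\|\bar f\|^2\le\beta$, where $\beta=\inf_m\{m\sqrt\delta+\alpha(m)\}$ tends to zero with $\delta$. A mean and a median differ by at most the standard deviation, so $\pi(|e|>1)\le\|f\|^2\le2\beta$.

Let $X\sim\pi$ and $Y\sim P_s(X,\cdot)$. Then $\E[(e(Y)-e(X))^2]=2\ip e{(I-P_s)e}\le2C$. The event that $|e(X)|>1$ or $|e(Y)|>1$ has probability at most $4\beta$, and outside it $e(Y)-e(X)=f(Y)-f(X)$. Therefore
\begin{equation*}
|\ip e{(I-P_s)g}|=\big|\E[(e(Y)-e(X))g(Y)]\big|\le2\|f\|+\sqrt{8C\beta}\le(1+\sqrt C)\sqrt{8\beta}.\qedhere
\end{equation*}
\end{proof}

For a bounded real sequence $(a_k)$, write $[a_k]=\limsup_n(n^{-1}\sum_{k=1}^na_k^2)^{1/2}$. This is a shift invariant seminorm, bounded by $\sup_k|a_k|$.

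\begin{lemma}
\label{lem:poisson}
Suppose that Assumptions \ref{a:elliptic} and \ref{a:mixing} hold and $\|\bar\varphi\|_{-1}<\infty$. For every $\epsilon>0$ there are a bounded function $\psi$ and numbers $\lambda_1,\ldots,\lambda_J>0$, not depending on the schedule, with the following property. The uniformly bounded functions
\begin{equation}
g_k=\frac1J\sum_{j=1}^Ju_k^{\lambda_j},\qquad\text{where}\quad u_k^\lambda=\sum_{m=0}^\infty\frac{T_{k+1}\cdots T_{k+m}\psi}{(1+\lambda)^{m+1}},
\label{eq:resolvent}
\end{equation}
satisfy $\bar\varphi=g_k-T_{k+1}g_{k+1}+r_k$, where $\sup_k\|r_k\|_{-1}<\infty$ and $\big[\|r_k\|_{-1}\big]\le4\epsilon$.
\end{lemma}

\begin{proof}
For $\delta>0$, the function $(I-E_\delta)\bar\varphi$ is in the range of $L$, and it tends to $\bar\varphi$ in $\|\cdot\|_{-1}$ as $\delta\downarrow0$. Since $\|Lh\|_{-1}\le\|h\|$ and bounded functions are dense in $L^2(\pi)$, there is a bounded $h$ such that $\psi=Lh$ satisfies $\|\bar\varphi-\psi\|_{-1}\le\epsilon$. Let $B=\|\psi\|_{-1}$.

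Fix $\lambda>0$ and write $u_k=u_k^\lambda$. Then $\|u_k\|_\infty\le\|\psi\|_\infty/\lambda$ and
\begin{equation}
(1+\lambda)u_k=\psi+T_{k+1}u_{k+1}.
\label{eq:resolvent-eq}
\end{equation}
Take the inner product with $u_k$, and use
$$
\ip\psi{u_k}\le\frac{B^2}c+\frac c4\cE(u_k),\qquad
2\ip{u_k}{T_{k+1}u_{k+1}}\le\|u_k\|^2+\|u_{k+1}\|^2-c\,\cE(u_{k+1}).
$$
After summing over $k\le n$, the boundary terms are bounded in $n$. Hence
$$
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\Big(\lambda\|u_k\|^2+\frac c4\cE(u_k)\Big)\le\frac{B^2}c,
$$
so that $\big[\|\lambda u_k\|\big]\le B\sqrt{\lambda/c}$ and $\big[\cE(u_k)^{1/2}\big]\le2B/c$.

Now write \eqref{eq:resolvent-eq} as $(1+\lambda)u_k=w_k+u_{k+1}$, where $w_k=\psi-(I-T_{k+1})u_{k+1}$. Iteration expresses $\lambda u_k$ as a convex combination:
$$
\lambda u_k=\sum_{m=0}^\infty\frac\lambda{(1+\lambda)^{m+1}}\,w_{k+m}.
$$
By Assumption \ref{a:elliptic}(ii), $\|w_k\|_{-1}\le B+C\cE(u_{k+1})^{1/2}$, which is bounded in $k$. This gives the first two of the bounds below. The third follows from $\|(I-E_\delta)f\|_{-1}\le\delta^{-1/2}\|f\|$.
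\begin{align}
\big[\|\lambda u_k\|_{-1}\big]&\le B':=B(1+2C/c),\label{eq:all}\\
\big[\|E_\delta\lambda u_k\|_{-1}\big]&\le\|E_\delta\psi\|_{-1}+\eta(\delta)\|\psi\|_\infty/\lambda,\label{eq:lowpart}\\
\big[\|(I-E_\delta)\lambda u_k\|_{-1}\big]&\le B\sqrt{\lambda/(c\delta)}.\label{eq:highpart}
\end{align}

Take $J\ge1$ with $B'/\sqrt J\le\epsilon$, and set $\delta_0=1$. For $j=1,\ldots,J$, first choose $\lambda_j$ so that the right side of \eqref{eq:highpart} is at most $\epsilon$ at $(\lambda_j,\delta_{j-1})$. Then use Lemma \ref{lem:low} to choose $\delta_j\in(0,\delta_{j-1})$ so that the right side of \eqref{eq:lowpart} is at most $\epsilon$ at $(\lambda_j,\delta_j)$. These choices do not involve the schedule.

By \eqref{eq:resolvent-eq}, the required identity holds with
$$
r_k=\bar\varphi-\psi+\frac1J\sum_{j=1}^J\lambda_ju_k^{\lambda_j}.
$$
Split the $j$th summand into its spectral parts on $[0,\delta_j]$, $(\delta_j,\delta_{j-1}]$ and $(\delta_{j-1},1]$. The outer parts contribute at most $2\epsilon$ to $\big[\|r_k\|_{-1}\big]$. The middle parts live on disjoint spectral intervals, so they are orthogonal for $\|\cdot\|_{-1}$. By \eqref{eq:all}, their average contributes at most $B'/\sqrt J\le\epsilon$. The term $\bar\varphi-\psi$ contributes at most $\epsilon$.
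\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Under $\P_Q$ the autocovariances are non-negative, so $\|\bar\varphi\|^2\le\E_Q[Z_n^2]/n\le\var(Q,\varphi)$. The bounds on $\sigma_n^2$ follow from Theorem \ref{thm:comparison}(i).

Discarding the first $m$ terms of $Z_n$ changes $\sigma_n$ by at most $m\|\bar\varphi\|$. By Remark \ref{rem:start}, we may therefore suppose that $X_0$ has a $\pi$-density bounded by some $b<\infty$. The law $\P$ of the chain then satisfies $\P\le b\,\P_\bs$.

Fix $\epsilon>0$. Lemma \ref{lem:poisson} gives a decomposition $Z_n=M_n+A_n+R_n$ similar to the one in \cite{lv}, with
\begin{gather*}
M_n=\sum_{k=1}^n\big(g_k(X_k)-T_kg_k(X_{k-1})\big),\qquad A_n=\sum_{k=1}^nr_k(X_k),\\
R_n=T_1g_1(X_0)-T_{n+1}g_{n+1}(X_n).
\end{gather*}
The term $R_n$ is uniformly bounded. Positivity of $Q^m$ gives $2\ip{r_j}{Q^mr_k}\le\ip{r_j}{Q^mr_j}+\ip{r_k}{Q^mr_k}$, and so
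$$
\E_\bs[A_n^2]\le\kappa\,\E_Q[A_n^2]=\kappa\sum_{j,k=1}^n\ip{r_j}{Q^{|j-k|}r_k}\le2\kappa\sum_{k=1}^n\|r_k\|_{-1}^2.
$$
With $\epsilon'=4\epsilon\sqrt{2\kappa}$ and $v_n^2=\E_\bs[M_n^2]/n$, it follows that
\begin{equation}
\limsup_{n\to\infty}\frac{\E|Z_n-M_n|}{\sqrt n}\le b\epsilon',\qquad
\limsup_{n\to\infty}\Big|\frac{\sigma_n}{\sqrt n}-v_n\Big|\le\epsilon'.
\label{eq:approx}
\end{equation}

The martingale $M_n$ has uniformly bounded increments. Their conditional variances are $h_k(X_{k-1})$, where $h_k=T_kg_k^2-(T_kg_k)^2$ is bounded by a constant $H$, and $v_n^2=n^{-1}\sum_{k\le n}\pi(h_k)$. Theorem \ref{thm:comparison}(i) and Assumption \ref{a:mixing} give
$$
\E\Big[\Big(\frac1n\sum_{k=1}^n\bar h_k(X_{k-1})\Big)^2\Big]\le\frac{2b\kappa H^2}n\sum_{m=0}^{n-1}\alpha(m)\to0.
$$
Apply the martingale central limit theorem (Theorem \ref{thm:mclt} in Appendix \ref{app:results}) along the subsequences on which the bounded sequence $v_n$ converges. We obtain $\E[e^{\ui tM_n/\sqrt n}]-e^{-t^2v_n^2/2}\to0$ for each $t\in\R$. By \eqref{eq:approx},
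$$
\limsup_{n\to\infty}\big|\E[e^{\ui tZ_n/\sqrt n}]-e^{-t^2\sigma_n^2/(2n)}\big|\le|t|(b+1)\epsilon'.
$$
Since $\epsilon$ is arbitrary, the left side is zero. As $\sigma_n^2/n$ stays in a compact subset of $(0,\infty)$, part (i) follows by passing to subsequences.

In (ii), induction on $m$ shows that $T_{k+1}\cdots T_{k+m}\psi\to P_{s_\infty}^m\psi$ in $L^2(\pi)$ as $k\to\infty$. Thus $g_k\to g$ in $L^2(\pi)$, where $g$ is given by \eqref{eq:resolvent} for the constant schedule $s_\infty$. Consequently, $\pi(h_k)=\cD(T_k,g_k)\to v^2:=\cD(P_{s_\infty},g)$. By \eqref{eq:approx}, all limit points of $\sigma_n/\sqrt n$ are within $\epsilon'$ of $v$, both for $\bs$ and for the constant schedule. Since $\epsilon$ is arbitrary, the two sequences converge to the same limit.
\end{proof}

\section{Gibbs and Metropolis type samplers}
\label{sec:samplers}

\subsection{Arbitrary scan orders}

Let $G_1,\ldots,G_d$ be positive reversible transitions. The main examples are the block updates of a Gibbs sampler, which are orthogonal projections. Let $Q=d^{-1}\sum_iG_i$ be the random scan transition. It is ergodic exactly when the $G_i$ have no non-constant common fixed function in $L^2(\pi)$. This condition is necessary for any scan order to give a valid sampler.

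The following estimates are of a type familiar from the theory of alternating projections; compare \cite{clm}.

\begin{lemma}
\label{lem:scan}
Let $\Sp$ consist of the words $s=(i_1,\ldots,i_m)$ of a fixed length $m$ that contain each of $1,\ldots,d$, and let $P_s=G_{i_1}\cdots G_{i_m}$. Then Assumption \ref{a:elliptic} holds with $c=1/m$ and $C=2md$.
\end{lemma}

\begin{proof}
The seminorms $|f|_i=\ip f{(I-G_i)f}^{1/2}$ satisfy
$$
\|f-G_if\|\le|f|_i\le\|f\|,\qquad|f|_i^2\le\cD(G_i,f),\qquad\cE(f)=\frac1d\sum_{i=1}^d|f|_i^2.
$$
Put $g_m=g$, $g_{l-1}=G_{i_l}g_l$ and $a_l=|g_l|_{i_l}$. Then $\sum_la_l^2\le\cD(P_s,g)$, and
$$
|g|_{i_l}\le a_l+\|g-g_l\|\le\sum_{t=l}^ma_t\le\sqrt{m\,\cD(P_s,g)}.
$$
Every index occurs in the word, so $\cE(g)\le m\cD(P_s,g)$. The adjoint of $P_s$ corresponds to the reversed word, and (i) follows. Next,
$$
|\ip f{(I-P_s)g}|=\Big|\sum_{l=1}^m\ip f{(I-G_{i_l})g_l}\Big|\le\sum_{l=1}^m|f|_{i_l}a_l\le\sqrt{md\,\cE(f)\,\cD(P_s,g)}.
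$$
Since $\cD(P_s,g)\le2\ip g{(I-P_s)g}$, the case $f=g$ gives $\cD(P_s,g)\le4md\,\cE(g)$. This proves (ii).
\end{proof}

\begin{corollary}
\label{cor:gibbs}
Suppose that $Q$ is ergodic. Let $X_k\sim G_{i_k}(X_{k-1},\cdot)$, where $(i_k)$ is any deterministic sequence in which every $m$ consecutive terms contain each index. Then, for every $\varphi\in L^1(\pi)$, \eqref{eq:lln} holds a.s.\ from $\pi$-almost every starting point.
\end{corollary}

\begin{proof}
Take $X_0\sim\pi$, and apply Lemma \ref{lem:scan} and Theorem \ref{thm:slln} to each of the chains $(X_{r+km})_{k\ge0}$, $0\le r<m$.
\end{proof}

For finite state spaces and positive $\pi$, this is \cite[Theorem C]{geman}. When the state is recorded every $m$ updates, Theorem \ref{thm:comparison} also shows that, for each $\varphi$, all these scan orders have errors of the same order as the random scan. This complements the result of \cite{clm} that random and deterministic scan Gibbs samplers either all have a spectral gap or all lack one.

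\subsection{Random-walk Metropolis}

Let $\pi$ have a density on $\R^d$, also denoted by $\pi$, and take $\X=\{\pi>0\}$. For a positive definite matrix $s$, let $P_s$ be the random-walk Metropolis transition with increment density $q_s$.

\begin{assumption}
\label{a:rwm}
One of the following holds.
\begin{enumerate}[(i)]
\item The density $q_s$ is a centred Student density with scale matrix $s$ and fixed degrees of freedom, and $\pi$ is arbitrary.
\item The density $q_s$ is that of $N(0,s)$, and for some $c_0,\gamma>0$,
$$
\pi(x+tz)\ge c_0e^{-\gamma|z|}\min\{\pi(x),\pi(x+z)\}\qquad\text{for all }x,z\in\R^d,\ t\in[0,1].
$$
\end{enumerate}
\end{assumption}

The condition in (ii) holds if $\pi$ has convex superlevel sets or if $\log\pi$ is Lipschitz. It allows arbitrarily heavy tails.

\begin{lemma}
\label{lem:rwm}
Suppose that Assumption \ref{a:rwm} holds, and let $\Sp$ consist of the symmetric matrices with eigenvalues in $[a,b]\subset(0,\infty)$. Then Assumptions \ref{a:elliptic} and \ref{a:mixing} hold with $Q$ equal to any $P_s$, and Assumption \ref{a:start} holds for every schedule and every starting point in $\X$.
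\end{lemma}

\begin{proof}
Positivity follows as in \cite[Lemma 3.1]{baxendale}. With $f_t=f\,\mathbf 1(\pi>t)$,
$$
\ip f{P_sf}\ge\int_0^\infty\!\!\iint f_t(x)f_t(y)q_s(y-x)\,\ud x\,\ud y\,\ud t\ge0,
$$
because $q_s$ is a mixture of centred Gaussian densities. The Dirichlet form is $\cE_s(f)=\frac12\int W(z)q_s(z)\,\ud z$, where
$$
W(z)=\int\big(f(x+z)-f(x)\big)^2\min\{\pi(x),\pi(x+z)\}\,\ud x.
$$

In case (i), the ratios $q_s/q_{s'}$ are uniformly bounded, so Proposition \ref{prop:reversible}(a) holds. In case (ii), $q_s$ lies between positive constant multiples of $q_{aI}$ and $q_{bI}$, so it suffices to bound $\cE_{bI}$ by a multiple of $\cE_{aI}$. Splitting an increment into $N$ equal parts gives $W(Nz)\le c_0^{-1}N^2e^{\gamma N|z|}W(z)$. If $N^2>b/a$, then $e^{\gamma N|z|}q_{bI}(Nz)/q_{aI}(z)$ is bounded, and the required bound follows by a change of variables.

Each $P_s$ is irreducible and aperiodic because $q_s>0$, so Assumption \ref{a:mixing} holds. At a given $x\in\X$, the acceptance probability is bounded away from zero uniformly in $s$. The singular part of the law of $X_k$ is carried by the event that no proposal has been accepted, whose probability therefore vanishes.
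\end{proof}

This yields a population version of the AM algorithm, related to the parallel adaptation of \cite{cry} and to the hybrid algorithms proposed for study in \cite[Section 9]{lv}. Run chains $X^0,\ldots,X^N$ from fixed points of $\X$, with independent random numbers. Chain $0$ uses a fixed matrix. For a constant $\theta>0$, chain $i\ge1$ uses
$$
S_k^i=\theta\,\mathrm{Cov}\{X_l^j:j<i,\ l\le k\}+(k+1)^{-1}I,
$$
where Cov is the empirical covariance. Each chain thus learns from the full histories of its predecessors, and the eigenvalues are not constrained.

\begin{corollary}
\label{cor:am}
Suppose that Assumption \ref{a:rwm} holds and that $\pi$ has a finite covariance matrix $\Sigma$. Then $S_k^i\to\theta\Sigma$ a.s.\ for $i\ge1$, and every chain satisfies \eqref{eq:lln} a.s.\ for every $\varphi\in L^1(\pi)$. If $\varphi\in L^2(\pi)$ and $\sigma^2=\var(P_{\theta\Sigma},\varphi)<\infty$, then for each $i\ge1$,
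$$
\frac1{\sqrt n}\sum_{k=1}^n\bar\varphi(X_k^i)\to N(0,\sigma^2)\qquad\text{in distribution.}
$$
\end{corollary}

\begin{proof}
Chain $0$ satisfies the strong law. If chains $0,\ldots,i-1$ do, then $S^i_k\to\theta\Sigma$ a.s., and the limit is positive definite because $\pi$ has a density. Conditionally on these chains, the schedule of chain $i$ is fixed, and its eigenvalues lie in some compact subinterval of $(0,\infty)$. Lemma \ref{lem:rwm} and Theorem \ref{thm:slln} give the strong law for chain $i$. The map $s\mapsto q_s$ is continuous in $L^1(\R^d)$, so Theorem \ref{thm:clt} applies with $Q=P_{\theta\Sigma}$ and $s_\infty=\theta\Sigma$ when $\sigma^2>0$. If $\sigma^2=0$, then $\bar\varphi=0$ $\pi$-almost everywhere, and the claim is trivial.
\end{proof}

\section{Failure of the strong law without comparability}
\label{sec:counter}

The three-state example of \cite[Section 7]{lv} satisfies Assumption \ref{a:elliptic}(ii) with $Q=\Pi$, so part (i) cannot be dropped. One might expect part (i) alone to be sufficient, since it says that no transition is much slower than $Q$. This is true for the weak law.

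\begin{remark}
\label{rem:weak}
Suppose that Assumption \ref{a:elliptic}(i) holds with $Q$ ergodic. Then \eqref{eq:lln} holds in $L^1(\P_\bs)$ for every $\varphi\in L^1(\pi)$. By density, it suffices to take $\varphi=Lh$ with $h\in L^2(\pi)$. For fixed $j$, the functions $f_k=T_k^*\cdots T_{j+1}^*\varphi$ satisfy $c\sum_{k\ge j}\cE(f_k)\le\|\varphi\|^2$. Moreover, $\E_\bs[\varphi(X_j)\varphi(X_k)]=\ip{f_k}{Lh}\le\sqrt{\cE(f_k)\cE(h)}$. Hence $\E_\bs[(\sum_{k=1}^n\varphi(X_k))^2]=O(n^{3/2})$.
\end{remark}

The strong law, in contrast, can be destroyed by \emph{faster} transitions. When a sampler is combined with exact draws from $\pi$, comparability is necessary as well as sufficient.

\begin{proposition}
\label{prop:restart}
Let $Q$ be positive reversible and satisfy Assumption \ref{a:mixing}. The following are equivalent.
\begin{enumerate}[(a)]
\item The pair $\{Q,\Pi\}$ satisfies Assumption \ref{a:comparable}.
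\item The transition $Q$ has a spectral gap: $\cE(f)\ge c\|\bar f\|^2$ for some $c>0$ and all $f$.
\item For every schedule of $Q$ and $\Pi$ and every $\varphi\in L^1(\pi)$, \eqref{eq:lln} holds $\P_\bs$-a.s.
\end{enumerate}
\end{proposition}

\begin{proof}
Parts (a) and (b) are equivalent by Proposition \ref{prop:reversible}, and they imply (c) by Theorem \ref{thm:slln}. Suppose that (b) fails. By Theorem \ref{thm:cheeger} in Appendix \ref{app:results}, there are sets $A_i$ with $p_i=\pi(A_i)\in(0,1/2]$ and $\Phi_i=\P_Q(X_1\notin A_i\mid X_0\in A_i)\to0$. A union bound gives
\begin{equation}
\P_Q(X_0,\ldots,X_m\in A_i)\ge p_i(1-m\Phi_i).
\label{eq:stay}
\end{equation}
The left side is at most $p_i^2+\alpha(m)$. Thus $p_i(1/2-m\Phi_i)\le\alpha(m)$ for all $m$, and $p_i\to0$.

Pass to a subsequence, again indexed by $i\ge1$, such that $J_i=2^i$ and $N_i=\lfloor2^{-i-2}/p_i\rfloor$ satisfy
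$$
\Phi_i\le2^{-J_i-1},\qquad N_1\ge1,\qquad N_{i+1}\ge2^{J_i}N_i.
$$
Then $2^{-i-3}\le N_ip_i\le2^{-i-2}$, and $\varphi=\sum_iN_i\mathbf 1_{A_i}$ has $\pi(\varphi)\le1/4$.

The time intervals $(2^jN_i,2^{j+1}N_i]$ with $i\ge1$ and $1\le j\le J_i$ are disjoint. Divide each of them into $N_i$ blocks of length $2^j$. Generate the first state of every block with $\Pi$, and all other states with $Q$. The blocks are independent, and by \eqref{eq:stay} each stays in its set $A_i$ with probability at least $p_i/2$. Since $\sum_iJ_iN_ip_i=\infty$, this happens for infinitely many blocks a.s. Each time, the average of $\varphi$ up to time $2^{j+1}N_i$ is at least $1/2$. Hence (c) fails.
\end{proof}

The failure can also occur for bounded functions, with adaptation that is $p$-waning in the sense of \cite{lv} for every $p>0$.

\begin{example}
\label{ex:waning}
Let $\X=\{1,2,\ldots\}$ and $\pi(x)=1/(x(x+1))$. From $x$, let $Q$ jump with probability $2^{-x}$ to a draw from $\nu(y)\propto2^{-y}\pi(y)$, and otherwise stay at $x$. This transition is positive reversible and irreducible. Let $X_0\sim\pi$ and
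$$
T_k=(1-1/k)Q+\Pi/k.
$$
Assumption \ref{a:elliptic}(i) holds with $c=1$, and the total variation distances between consecutive transitions are summable. The containment condition of \cite{rr} also holds, because $T_k^m-\Pi=(1-1/k)^m(Q^m-\Pi)$ and $X_k\sim\pi$.

Construct the chain from independent variables as follows. At time $k$, it restarts from $\pi$ with probability $1/k$. Otherwise it jumps to a draw from $\nu$ if $U_k\le2^{-X_{k-1}}$, where $U_k$ is uniform on $[0,1]$. For $j\ge1$, consider the event that
\begin{itemize}
\item there is a restart in $(4^j,2\cdot4^j]$ and none in $(2\cdot4^j,4^{j+1}]$;
\item the last of these restarts gives a value at least $2j+3$;
\item $U_k>2^{-2j-3}$ for all $k\in(4^j,4^{j+1}]$.
\end{itemize}
These events are independent over $j$, with probabilities at least $\frac14\cdot\frac1{2j+3}\cdot\frac12$. Infinitely many of them therefore occur a.s. On the $j$th event, $X_k\ge3$ throughout $(2\cdot4^j,4^{j+1}]$. The averages of $\varphi(x)=\mathbf 1(x\ge3)$ thus have limit superior at least $1/2$, whereas $\pi(\varphi)=1/3$.
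\end{example}

Finally, for non-reversible transitions it is not enough to compare Dirichlet forms, or even the transition probabilities themselves. The next example uses the mechanism behind the divergence of moving ergodic averages \cite{bjr}.

\begin{example}
\label{ex:drift}
Let $\X$ be the group of $2$-adic integers with its Haar probability measure $\pi$, so that $x\bmod N$ is uniform when $N$ is a power of two. Let $P_a$ and $P_b$ add $-1$, $0$ or $1$ to the state, with probabilities $(\frac14,\frac12,\frac14)$ and $(\frac18,\frac12,\frac38)$, respectively. Both are ergodic, they have the same Dirichlet form, and $\frac12P_a(x,\cdot)\le P_b(x,\cdot)\le\frac32P_a(x,\cdot)$. A transition with holding probability $1/2$ satisfies $\|Pf\|^2\le\ip f{Pf}$, so Assumption \ref{a:elliptic}(i) holds with $Q=P_a$.

For $i\ge1$, let $r_i=2^{i+5}$, and choose powers of two $\ell_i\ge2^{r_i+i+2}$ with $\ell_{i+1}\ge2^{r_i}\ell_i$. Stage $i$ consists of the $r_i$ epochs $(2^j\ell_i,2^{j+1}\ell_i]$, $2\le j\le r_i+1$. Use $P_b$ for the first $4\ell_i$ steps of each such epoch, and $P_a$ at all other times.

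Write $X_k=X_0+W_k$, where $W_k$ is an integer random walk with mean $\mu_k$. During each epoch of stage $i$, the mean increases monotonically by $\ell_i$. Hence, at the start of one of these epochs, $(X_0+\mu_k)\bmod r_i\ell_i$ lies in $[\ell_i,2\ell_i)$. By Kolmogorov's inequality, $|W_k-\mu_k|<\ell_i$ throughout stage $i$ with probability at least $1-2^{r_i+2}/\ell_i\ge1-2^{-i}$. In that case the chain spends the whole of this epoch in
$$
A_i=\{x:x\bmod r_i\ell_i<4\ell_i\}.
$$
By the Borel--Cantelli lemma, the averages of the indicator of $A=\bigcup_iA_i$ have limit superior at least $1/2$ a.s. However, $\pi(A)\le\sum_i4/r_i=1/8$.
\end{example}

\section{Discussion}
\label{sec:discussion}

Within a comparable family, external adaptation keeps the strong law of ordinary MCMC in full, together with the order of the error. Under ellipticity and irreducibility, it also keeps the central limit theorem. The assumptions compare single steps of the transitions, and can often be checked with little or no information about the target. Proposition \ref{prop:restart} and Examples \ref{ex:waning} and \ref{ex:drift} indicate what they exclude. If the schedule can tune the time spent in a rare set over an unbounded range of scales, it gets many independent chances to trap the chain there.

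Two questions remain. First, comparability is necessary for the strong law in the setting of Proposition \ref{prop:restart}, but we have not characterised all families for which every schedule is valid. Second, Lemma \ref{lem:hyperbolic} uses the fact that all marginals equal $\pi$ given the schedule. This fails when a chain adapts to its own past, and non-diminishing adaptation can then be invalid even on a finite space \cite{rr}. It would be useful to know how much feedback can be allowed in schemes such as the one in Corollary \ref{cor:am}.

\appendix

\section{Results from ergodic theory, martingales and Markov chains}
\label{app:results}

The following weak type inequality is proved in \cite{jor}; see also \cite{jkrw}. We use only the almost sure finiteness of the sum.

\begin{theorem}
\label{thm:jor}
There is an absolute constant $C_0$ with the following property. Let $(\xi_k)_{k\ge1}$ be a stationary sequence of integrable random variables, let $n_0<n_1<\cdots$ be positive integers, and put $Y_j=n_j^{-1}\sum_{k=1}^{n_j}\xi_k$. Then, for all $t>0$,
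$$
\P\Big(\sum_{j\ge0}(Y_{j+1}-Y_j)^2>t^2\Big)\le\frac{C_0\,\E|\xi_1|}t.
$$
\end{theorem}

The next two statements follow from \cite[Corollaries 2.3 and 3.1]{hh}.

\begin{lemma}
\label{lem:bc}
Let $(\mathcal G_j)$ be a filtration, and let $\xi_j\in[0,1]$ be $\mathcal G_{j+1}$-measurable. If $\sum_j\xi_j<\infty$ a.s., then $\sum_j\E[\xi_j\mid\mathcal G_j]<\infty$ a.s.
\end{lemma}

\begin{theorem}
\label{thm:mclt}
Let $M_n=\sum_{k=1}^n\Delta_k$, where $\Delta_k$ are uniformly bounded martingale differences with respect to $(\F_k)$. Suppose that $n^{-1}\sum_{k=1}^n\E[\Delta_k^2\mid\F_{k-1}]$ converges in probability along a subsequence to a constant $v^2\ge0$. Then $M_n/\sqrt n\to N(0,v^2)$ in distribution along the same subsequence.
\end{theorem}

The last statement is the qualitative form of Cheeger's inequality \cite{ls}.

\begin{theorem}
\label{thm:cheeger}
Let $Q$ be $\pi$-reversible. There is a $c>0$ such that $\ip f{(I-Q)f}\ge c\|\bar f\|^2$ for all $f\in L^2(\pi)$ if and only if
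$$
\inf_{0<\pi(A)\le1/2}\ \frac1{\pi(A)}\int_AQ(x,\X\setminus A)\,\pi(\ud x)>0.
$$
\end{theorem}

\end{document}
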